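\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mc}{\mathcal}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\bl}{{\sqcup}}

\begin{document}
\title{Minimum Sensing Navigation with Sensor Constraints\\ Is Undecidable in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian belief space path planning in the model of Pedram, Funada, and Tanaka, in the variant where the available sensor depends on the robot's location. We show that exact feasibility is undecidable for a point robot in three dimensions. This holds in one fixed, bounded, polyhedral environment with isotropic motion noise and scalar linear sensors. The target consists of a goal region and two variance bounds, and the initial covariance is the only input. Consequently, no computable function bounds the optimal cost of a feasible instance, or the number of nodes a sampling-based planner needs to solve it. For strict feasibility along a given finite roadmap, the dimension is optimal: the problem is undecidable in three dimensions and decidable in the plane. The results concern exact constraints and do not exclude planners that are allowed a fixed tolerance.
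\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robot} that is unsure of its position has to plan its uncertainty together with its motion. In a linear-Gaussian model the uncertainty is a covariance matrix, which grows during travel and shrinks at each measurement. Planning then becomes a deterministic search over pairs of a mean and a covariance.

Pedram, Funada, and Tanaka \cite{PFT} pose this search as a shortest path problem whose cost combines travel and information gain. Their basic formulation lets the robot make any linear measurement anywhere. To account for real hardware, they add one test to their RRT*-based planner: a planned covariance must dominate the posterior that the locally available sensor can deliver \cite[Sec.~IV-C]{PFT}. With this test the planner reproduces coastal navigation \cite{Roy}, \cite[Sec.~V-E]{PFT}. We ask what guarantees any planner can offer for this sensor-constrained problem.

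\subsection{Motivation}
When every measurement is available everywhere, the robot can keep its confidence ellipsoid as small as it likes. Whether it can reach the goal with small variance is then a question about the connectivity of the free space. Under sensor constraints, it may instead have to shuttle between regions that observe different directions before it is sufficiently well localized.

One might hope that a bounded amount of shuttling always suffices. In three dimensions the belief has only nine coordinates, and the Kalman filter is monotone and contracting \cite{Bou}. Such a bound would give a stopping rule, and hence a complete planner. We show that no computable bound exists.

\subsection{Related Work}
\subsubsection{Belief space planning}
For the problem of \cite{PFT} without sensor constraints, \cite{ZPT} gives an asymptotically optimal roadmap planner and \cite{PT} gives a local smoothing method. Planners for prescribed sensors include the belief roadmap \cite{PR} and belief trees \cite{BR}. The search in \cite{Ata} discards covariances that are redundant up to a tolerance, and bounds the resulting loss.

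\subsubsection{Hardness of planning and sensing}
Compliant motion planning with bounded uncertainty in three dimensions is hard for nondeterministic exponential time \cite{CR}. Planning among obstacles with Gaussian uncertainty is NP-hard in the plane \cite{SA}. Sensor selection for Kalman filters is NP-hard to approximate within any constant factor when the state dimension is part of the input \cite{Ye}. These results bound running time and do not exclude complete algorithms.

\subsubsection{Undecidability}
Planning in finite POMDPs over an unbounded horizon is undecidable \cite{MHC}, and so is the threshold problem for probabilistic automata with a fixed number of states \cite{BC}. Encoding words by the digits of matrix entries is a classical technique \cite{Pat,BP}, and ray tracing is an earlier three-dimensional geometric problem that simulates Turing machines \cite{RTY}. The matrix reductions choose their transition matrices freely. In the present model the state matrix is the identity, the noise is isotropic, a smaller covariance is always safer, and the robot may move in any direction. We know of no published undecidability result for this model.

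\subsection{Proposed Approach}
We store a computation in the $2\times2$ covariance of the horizontal position. After a Cayley transform, a suitable sequence of six scalar readings acts on this matrix as an affine map. The calculation uses the standard linear representation of Riccati updates \cite{Bou,PR}.

By choosing its route, the robot writes three long numbers into the three entries of the transformed matrix. They encode a guessed computation history, the same history advanced by one step, and the same history advanced by two steps. The robot then guesses the tape length by going around two loops. The two variance bounds at the goal hold exactly when all the guesses are consistent.

It remains to keep the robot on legal routes. We place a narrow slit just after each sensing region, passable only shortly after a visit to that region. This turns the asymmetry between converging and diverging passages observed in \cite[Sec.~V-B]{PFT} into a one-way gate.

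\subsection{Contribution}
We prove the following results.
\begin{itemize}
\item[(a)] Exact feasibility under sensor constraints is undecidable in a fixed three-dimensional environment, with only the initial covariance varying (Theorem~\ref{th:main}).
\item[(b)] In that environment, neither the least cost nor the least number of way points of a feasible plan has a computable upper bound (Corollary~\ref{cor:bound}).
\item[(c)] For strict feasibility along a given finite roadmap, three is the smallest dimension in which undecidability occurs (Theorem~\ref{th:dim}).
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:pre} recalls the model, and Section~\ref{sec:prob} states the results. Section~\ref{sec:con} builds the environment. Section~\ref{sec:end} lists open questions. The proofs are in the appendices.

\subsection{Notation and Convention}
The symbol $\preceq$ denotes the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. The third coordinate of $\mathbb R^3$ is called vertical, and $e_3=(0,0,1)^\top$. For a $2\times2$ matrix $X$ we write $[X]=\diag(X,0)$. The confidence parameter $\chi^2>0$ is an arbitrary fixed rational number. A set of positive integers is \emph{recursively enumerable} (r.e.) if it is the set of inputs on which some Turing machine halts.

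\section{Preliminaries}\label{sec:pre}
\subsection{Assumed Dynamics and Sensors}
A belief is a pair $b=(x,P)$ with $x\in\mathbb R^d$ and $P\succ0$. There are finitely many disjoint closed convex polytopes, called \emph{sensing regions}. Each carries a sensor $\mathbf y=C\mathbf x+\mathbf v$ with $\mathbf v\sim\mc N(0,V)$, $C\ne0$ and $V\succ0$. Elsewhere no sensor is available, which we express by $C=0$.

Given a noise intensity $W\succ0$, a transition from $(x_i,P_i)$ to $(x_{i+1},P_{i+1})$ must satisfy
\begin{equation}\label{eq:step}
\big(\hat P_{i+1}^{-1}+C^\top V^{-1}C\big)^{-1}\preceq P_{i+1}\preceq\hat P_{i+1},
\qquad \hat P_{i+1}:=P_i+\|x_{i+1}-x_i\|W,
\end{equation}
where $(C,V)$ is the sensor at $x_{i+1}$. These are the sensor constraint and the losslessness condition tested by \textsc{FeasCheck2} in \cite{PFT}. The case $x_{i+1}=x_i$ is allowed, so a reading can be repeated.

\subsection{Exact Readings}
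For $P\succeq0$, the covariance $E_C(P)$ after a noiseless reading is given by
\begin{equation}\label{eq:exact}
y^\top E_C(P)y=\min_z\,(y+C^\top z)^\top P\,(y+C^\top z).
\end{equation}
For a scalar sensor $C=c^\top$ we write $E_c$. The map $E_C$ is monotone, positively homogeneous and idempotent. It satisfies $E_C(P)\preceq P$ and $E_C(P)C^\top=0$.

The posterior after $n$ noisy readings is obtained by adding $z^\top Vz/n$ inside the minimum in \eqref{eq:exact}. This gives two facts.
\begin{itemize}
\item[(E1)] Every transition satisfying \eqref{eq:step} has $P_{i+1}\succeq E_C(\hat P_{i+1})$.
\item[(E2)] If $P_n\to P\succ0$, then the posterior of $P_n$ after $n$ readings tends to $E_C(P)$.
\end{itemize}
For (E2), use monotonicity and the bounds $(1-\epsilon)P\preceq P_n\preceq(1+\epsilon)P$, valid for large $n$.

\section{Problem Formulation}\label{sec:prob}
\subsection{Feasible Belief Chains}
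An \emph{environment} consists of $W$, the sensing regions with their sensors, finitely many closed convex polyhedral obstacles, and a target set
\[
\mc B_{\rm target}=\{(x,P):\ x\in\mc X_{\rm goal},\ \ q_j^\top Pq_j\le\gamma_j\text{ for all }j\}.
\]
Here $\mc X_{\rm goal}$ is a polytope and $j$ ranges over a finite set. All data, including the initial belief, are rational.

As in \cite{PFT}, a transition is \emph{collision-free} if
\begin{equation}\label{eq:safe}
(x-x_{\rm obs})^\top\big(P_i+\|x-x_i\|W\big)^{-1}(x-x_{\rm obs})\ge\chi^2
\end{equation}
for every $x$ on the segment from $x_i$ to $x_{i+1}$ and every obstacle point $x_{\rm obs}$. A chain $b_0,\dots,b_K$ with $K\ge1$ is \emph{feasible} if all its transitions satisfy \eqref{eq:step} and \eqref{eq:safe}, and $b_K\in\mc B_{\rm target}$. It is \emph{strictly feasible} if, in addition, \eqref{eq:safe} and the variance bounds hold strictly. For a weight $\alpha\ge0$, its cost is
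\[
\sum_{i=0}^{K-1}\Big(\|x_{i+1}-x_i\|+\frac\alpha2\log\frac{\det\hat P_{i+1}}{\det P_{i+1}}\Big).
\]

\subsection{The Feasibility Problem}
\begin{theorem}\label{th:main}
Let $\mc H$ be an r.e.\ set of positive integers. There exist an environment in $\mathbb R^3$, a point $x_0$, and a computable sequence of rational matrices $P^{(k)}$ such that:
\begin{itemize}
\item[(i)] the free space is bounded, $W=wI$ for some $w>0$, all sensors are scalar, all sensing regions have nonempty interior, the target has two variance bounds, and $\frac w3I\preceq P^{(k)}\preceq3wI$;
\item[(ii)] if $k\in\mc H$, there is a strictly feasible chain from $(x_0,P^{(k)})$;
\item[(iii)] if $k\notin\mc H$, there is no feasible chain from $(x_0,P^{(k)})$.
\end{itemize}
In particular, taking $\mc H$ undecidable gives a fixed environment in which feasibility is undecidable.
\end{theorem}
\begin{proof}See Section~\ref{sec:con} and Appendix~\ref{ap:main}.\end{proof}

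\begin{corollary}\label{cor:bound}
Take $\mc H$ undecidable in the construction of Theorem~\ref{th:main}. For every computable $f:\mathbb N\to\mathbb N$, there are infinitely many $k\in\mc H$ such that every feasible chain from $(x_0,P^{(k)})$ has more than $f(k)$ way points and cost greater than $f(k)$.
\end{corollary}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

\subsection{Planning on a Roadmap}
A \emph{roadmap} is a finite directed graph whose vertices are distinct rational points, one of which is $x_0$. A chain \emph{follows} the roadmap if each pair of consecutive means is either equal or an arc.

\begin{theorem}\label{th:dim}
Given an environment, a roadmap and an initial belief, consider the question of whether a strictly feasible chain follows the roadmap. For $d\le2$ this question is decidable. For $d=3$ it is undecidable, even with the environment and the roadmap fixed.
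\end{theorem}
\begin{proof}See Appendix~\ref{ap:dim}.\end{proof}

\subsection{Interpretation}
For fixed $K$, feasibility is a first-order sentence over the ordered field of real numbers, and such sentences are decidable \cite{Tar}. Trying $K=1,2,\dots$ therefore confirms every feasible instance eventually. By Theorem~\ref{th:main}, feasibility is exactly as hard as the halting problem, and this search cannot be given a stopping rule.

Corollary~\ref{cor:bound} applies to every planner that returns a path in a graph of belief nodes, whatever its sampling distribution, connection radius or rewiring rule. Such a planner may succeed in the limit. It cannot have a computable bound on the number of nodes needed to succeed with positive probability on all feasible instances.

Exactness matters here. In our construction, the margin by which the variance bounds are met shrinks as the simulated computation grows longer. The results do not conflict with guarantees that assume a known margin or permit a tolerance.

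\section{Construction}\label{sec:con}
\subsection{Instructions for a Planar Filter}
For $2\times2$ matrices $X\succ0$ and $J\succeq0$, let
\[
T_\ell(X)=X+\ell I,\qquad S_J(X)=(X^{-1}+J)^{-1}.
\]
These maps describe travel over a distance $\ell$ and a reading with information matrix $J$. Let $\mc Z$ be the set of symmetric $2\times2$ matrices with one eigenvalue at least $2$ and the other at most $-2$. For $Z\in\mc Z$, define the Cayley transform
\[
\Phi(Z)=(Z+I)(Z-I)^{-1}=I+2(Z-I)^{-1}.
\]
Then $\frac13I\preceq\Phi(Z)\preceq3I$. If $q$ is the vector $v$ rotated by a right angle, the adjugate formula gives
\begin{equation}\label{eq:test}
q^\top\Phi(Z)q-\|q\|^2=\frac{2\,v^\top(Z-I)v}{\det(Z-I)},\qquad\text{where }\det(Z-I)<0.
\end{equation}

An \emph{instruction} is a map $Z\mapsto A(Z+H)A$. Here $A$ and $H$ are rational symmetric matrices with a common orthogonal basis of rational eigenvectors, $\|H\|\le1/10$, and $A\succeq\lambda_0I$. The absolute constant $\lambda_0\ge2$ is fixed by the next lemma.

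\begin{lemma}\label{lem:filter}
If $\lambda_0$ is large enough, every instruction maps $\mc Z$ into itself and admits rational rank-one matrices $J_1,\dots,J_6\succeq0$ such that the composition
\begin{equation}\label{eq:word}
T_{1/4}\,S_{J_6}\,T_{1/4}\,S_{J_5}\,T_{7/4}\,S_{J_4}\,T_{1/4}\,S_{J_3}\,T_{7/4}\,S_{J_2}\,T_{1/4}\,S_{J_1}\,T_{1/4}
\end{equation}
maps $\Phi(Z)$ to $\Phi(A(Z+H)A)$ for all $Z\in\mc Z$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:filter}.\end{proof}

\subsection{A Program for the Halting Problem}
A \emph{program} is a finite directed graph whose arcs carry instructions, with distinct start and goal vertices and no isolated vertices. Loops and parallel arcs are allowed. A \emph{run} is a walk from the start to the goal. A program performs no tests along the way.

\begin{lemma}\label{lem:prog}
For every r.e.\ set $\mc H$, there exist a program, vectors $v_+,v_-\in\mathbb Z^2$, and a computable sequence of rational matrices $Z^{(k)}\in\mc Z$ such that:
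\begin{itemize}
\item[(i)] if $k\in\mc H$, some run takes $Z^{(k)}$ to a matrix $Z$ with $v_\pm^\top(Z-I)v_\pm>0$ for both signs;
\item[(ii)] if some run takes $Z^{(k)}$ to a matrix $Z$ with $v_\pm^\top(Z-I)v_\pm\ge0$ for both signs, then $k\in\mc H$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:prog}.\end{proof}

\begin{remark}
Lemmas~\ref{lem:filter} and \ref{lem:prog}, together with \eqref{eq:test}, already give undecidability for a planar filter on an abstract directed graph with prescribed travel lengths and one scalar reading per visit. In the model \eqref{eq:step}, however, the robot can repeat a reading until its noise is negligible. We use the third coordinate to supply noise that repetition cannot remove.
\end{remark}

\subsection{The Station Network}
A \emph{network} is a finite set of rational points $p\in\mathbb R^3$, called \emph{stations}, joined by directed straight segments of rational length. Each station has a rational sensor vector $c_p\ne0$. Along a directed walk, the \emph{ideal covariance} is updated on the segment $p\to p'$ by
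\begin{equation}\label{eq:ideal}
\bar P\mapsto E_{c_{p'}}\big(\bar P+\|p'-p\|I\big).
\end{equation}

\begin{lemma}\label{lem:net}
Every program can be drawn as a network in the following sense. Each vertex becomes a station with sensor $e_3$, called a hub. Each arc becomes a directed polygonal path of length $19/4$ between the corresponding hubs, whose inner stations belong to no other path. For $Z\in\mc Z$, this path takes the ideal covariance $[\Phi(Z)]$ to $[\Phi(A(Z+H)A)]$, where $(A,H)$ is the instruction of the arc. Moreover, for some rational $\delta\in(0,1)$:
\begin{itemize}
\item[(N1)] segments meet only at common endpoints, and distinct stations are more than $10\delta$ apart;
\item[(N2)] at each station, the directions to all adjacent stations lie in an open half-space;
\item[(N3)] if a segment leaves $p$ in the unit direction $e$, then $(e^\top c_p)^2\le\delta\|c_p\|^2/16$.
\end{itemize}
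\end{lemma}
\begin{proof}See Appendix~\ref{ap:net}.\end{proof}

\subsection{Corridors and One-Way Gates}\label{sec:env}
Apply Lemma~\ref{lem:net} to the program of Lemma~\ref{lem:prog}. We turn the resulting network into an environment.

\subsubsection{Corridors}
For a segment $p\to p'$ with unit direction $e$, the \emph{corridor} is the Minkowski sum of the segment and the open cube $(-r,r)^3$. Its \emph{gate box} is $\{x:\|x-p-\delta e\|_\infty\le3r\}$. By (N1) and compactness, we can choose a rational $r\in(0,\delta/10]$ such that
\begin{itemize}
\item two distinct corridors meet only within distance $\delta/2$ of a common station, and
\item each gate box is at distance more than $r$ from all other segments.
\end{itemize}
Let $\Omega$ be the union of the corridors. Its complement is a finite union of closed convex rational polyhedra, and we declare these to be obstacles. Choose a rational $w>0$ with $3\chi\sqrt w<r$, and set $W=wI$.

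\subsubsection{Gates}
For the segment $p\to p'$, let $\nu$ be the unit vector along the projection of $c_p$ onto $e^\perp$. We add the two obstacles
\begin{equation}\label{eq:gate}
\{x\text{ in the gate box}:\ \pm\nu^\top(x-p)\ge\eta\},\qquad\text{where }3\delta\chi^2w\le\eta^2\le4\delta\chi^2w .
\end{equation}
Since $\nu$ is parallel to a rational vector, $\eta>0$ can be chosen to make these polytopes rational. Note that $\eta<r$.

\subsubsection{Sensing regions}
The scalar sensor $C=c_p^\top$, $V=1$ is available in
\[
\mc R_p=\{x:\ \|x-p\|_\infty\le r/2,\ \ (x-p)^\top(p'-p)\le0\text{ for all }p'\text{ adjacent to }p\}.
\]
These polytopes are disjoint by (N1) and have nonempty interior by (N2). Suppose $p$ and $p'$ are adjacent, $x\in\mc R_p$ and $x'\in\mc R_{p'}$. Then $(x'-x)^\top(p'-p)\ge\|p'-p\|^2$, so
\begin{equation}\label{eq:noshort}
\|x'-x\|\ge\|p'-p\|.
\end{equation}

\subsubsection{Start and target}
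Let $x_0$ be the start hub, and let $P^{(k)}=w\diag(\Phi(Z^{(k)}),1)$. Let $\mc X_{\rm goal}$ be the sensing region of the goal hub. Let $q_\pm$ be $v_\pm$ rotated by a right angle, regarded as horizontal vectors in $\mathbb R^3$. The variance bounds are
\begin{equation}\label{eq:target}
q_\pm^\top Pq_\pm\le w\|q_\pm\|^2 .
\end{equation}
Part (i) of Theorem~\ref{th:main} holds by construction.

\section{Conclusion and Future Work}\label{sec:end}
Location-dependent sensors make exact Gaussian belief space planning undecidable for a point robot in three dimensions. The planner of \cite{PFT} therefore has no refinement that decides feasibility under sensor constraints, or that solves every feasible instance within a computable number of nodes. Two questions remain open.
\begin{itemize}
\item Theorem~\ref{th:dim} settles the plane only for strict feasibility on a given roadmap. We do not know whether feasibility for unrestricted planar motion is decidable.
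\item The construction uses a fixed but large set of sensor directions. It would be useful to know whether a few directions, such as the coordinate axes, lead to a decidable problem.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:filter}}\label{ap:filter}
If $Z\in\mc Z$, then $Z+H$ has one eigenvalue at least $1.9$ and one at most $-1.9$. For a unit eigenvector $y$ of $Z+H$ we have $\|A^{-1}y\|\le1/2$. The Rayleigh quotients at the two vectors $A^{-1}y$ show that $A(Z+H)A\in\mc Z$.

Identify a matrix $X$ with the column space of $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$. The maps $T_\ell$, $S_J$, $\Phi$ and the instruction are then induced, respectively, by
\[
\mat{I&\ell I\\0&I},\qquad\mat{I&0\\J&I},\qquad\mat{I&I\\I&-I},\qquad\mat{A&AH\\0&A^{-1}}.
\]
Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the common eigenvectors of $A$ and $H$. They are rational. We take $J_1,J_3,J_5$ to be multiples of $\Pi_1$, and $J_2,J_4,J_6$ to be multiples of $\Pi_2$. In the orthonormal eigenbasis, each of the $4\times4$ matrices above splits into two $2\times2$ matrices, one for each eigenvector.

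Consider one eigenvector, with eigenvalue $\mu\ge\lambda_0$ for $A$ and eigenvalue $h\in[-0.1,0.1]$ for $H$. Write $t_\ell=\left[\begin{smallmatrix}1&\ell\\0&1\end{smallmatrix}\right]$ and $s_j=\left[\begin{smallmatrix}1&0\\j&1\end{smallmatrix}\right]$. It suffices to find rational $j_1,j_2,j_3>0$ with
\begin{equation}\label{eq:scalar}
t_b\,s_{j_3}t_2\,s_{j_2}t_2\,s_{j_1}t_a=M:=\frac12\mat{1&1\\1&-1}\mat{\mu&\mu h\\0&1/\mu}\mat{1&1\\1&-1},
\end{equation}
where $(a,b)=(\frac14,\frac12)$ for the first eigenvector and $(a,b)=(\frac12,\frac14)$ for the second.

Put $M'=t_{-b}Mt_{-a}$. This is a rational matrix of determinant one, and
\[
M'=\frac\mu2\mat{1-b\\1}\mat{1+h&g}+O(1/\mu),\qquad g:=1-h-a(1+h)\in[0.35,0.875].
\]
The product $s_{j_3}t_2s_{j_2}t_2s_{j_1}$ has $(1,2)$ entry $4+4j_2$. Its diagonal entries are $1+2j_2+j_1(4+4j_2)$ and $1+2j_2+j_3(4+4j_2)$. These three entries agree with those of $M'$ if
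\[
j_2=\frac{M'_{12}}4-1,\qquad j_1=\frac{M'_{11}+1}{M'_{12}}-\frac12,\qquad j_3=\frac{M'_{22}+1}{M'_{12}}-\frac12 .
\]
The remaining entries then agree as well, because both determinants equal one and $M'_{12}\ne0$ for large $\mu$. As $\mu\to\infty$, uniformly in $h$,
\[
j_2\to\infty,\qquad j_1\to\frac{1+h}{g}-\frac12>\frac12,\qquad j_3\to\frac1{1-b}-\frac12>\frac12 .
\]
All three numbers are therefore positive once $\lambda_0$ is large enough. \qed

\section{Proof of Lemma~\ref{lem:prog}}\label{ap:prog}
\subsection{Halting as a Shift Equation}
Fix a deterministic one-tape Turing machine with left end marker $\triangleright$ and blank $\bl$ that behaves as follows. Started on $\triangleright1^k$ with its head on $\triangleright$, it never moves left of $\triangleright$, and it halts exactly when $k\in\mc H$. Before halting, it restores its input, clears the rest of the tape, and returns to $\triangleright$. Any machine for $\mc H$ can be put in this form by making it work on a copy of its input.

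Write a configuration as a word in which the scanned cell also carries the state. On a finite tape, the initial and halting configurations are $\mathsf s1^k\bl^j$ and $\mathsf h1^k\bl^j$. Here $\mathsf s\ne\mathsf h$ stand for $\triangleright$ carrying the start state and the halting state. Let $\Sigma$ consist of all cell symbols and a separator $\#$. Identify $\Sigma$ with the digits $1,\dots,\kappa$ in any order, and add a further digit $0$.

There is a local rule $\varphi:\{0,\dots,\kappa\}^3\to\{0,\dots,\kappa\}$ that gives the next content of a cell from the cell and its two neighbors. We take $\varphi(\cdot,\#,\cdot)=\#$ and $\varphi(\cdot,0,\cdot)=0$. If the head would step onto $\#$, the configuration stays unchanged forever. Values on all other triples that occur in no computation are arbitrary.

For a digit word $u=u_1\cdots u_n$, put $u_i=0$ for $i\le0$. Define words $\sigma u$ and $Fu$ of the same length $n$ by $(\sigma u)_i=u_{i-1}$ and
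\begin{equation}\label{eq:F}
(Fu)_i=\begin{cases}
0&\text{if, for some $l\le i$, $u_l=\mathsf h$ and none of $u_{l+1},\dots,u_{i-1}$ is $\#$,}\\
\varphi(u_{i-2},u_{i-1},u_i)&\text{otherwise.}
\end{cases}
\end{equation}
Thus $F$ erases halting configurations and advances the others by one step, with a delay of one position. The definition gives two properties.
\begin{itemize}
\item[(F1)] The digit $(Fu)_i$ depends only on $u_1,\dots,u_i$. It can be computed from left to right by remembering two digits and one bit.
\item[(F2)] $F\sigma=\sigma F$, and $(Fu)_1=0$.
\end{itemize}
Let $\pi_k=\#\,\mathsf h\,1^k\,\bl$. Let $\mc L$ be the regular language of words $z\,\#\,\mathsf s1^{k'}\bl^j\,\#\#$ with $k',j\ge1$ and $z\in(\Sigma\setminus\{\mathsf h\})^*$.

\begin{lemma}\label{lem:shift}
We have $k\in\mc H$ if and only if $Fu=\sigma^mu$ for some $u\in\pi_k\mc L$ and some $m\ge0$.
\end{lemma}
\begin{proof}
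Let $k\in\mc H$, and let $\beta_0,\dots,\beta_R$ be the halting computation, written on a sufficiently long tape. The word $u=\#\beta_R\#\cdots\#\beta_0\#\#$ lies in $\pi_k\mc L$. With $m=|\beta_0|+2$, we have
\[
Fu=0^m\,\#\beta_R\#\cdots\#\beta_1\#=\sigma^mu .
\]

Conversely, let $u\in\pi_k\mc L$ satisfy $Fu=\sigma^mu$. Since $(Fu)_1=(Fu)_2=0$ and $u_1\ne0$, we have $m\ge2$. The word $u$ ends in $\#\beta_0\#\#$, where $\beta_0=\mathsf s1^{k'}\bl^j$. Let $\beta_1,\beta_2,\dots$ be the successors of $\beta_0$ under the local rule.

Suppose that $\#\beta_t\#$ occupies positions $a,\dots,b$ of $u$, where $b\le n-1$ and $\beta_t$ is not halting. The only $\mathsf h$ in $u$ is $u_2$. Hence $a\ge3$, and the second case of \eqref{eq:F} applies for $i=a+1,\dots,b+1$. These positions of $Fu$ therefore spell $\#\beta_{t+1}\#$. Since $Fu=\sigma^mu$ and these digits are nonzero, $\#\beta_{t+1}\#$ occurs in $u$ starting at position $a+1-m$, and $1\le a+1-m<a$.

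The starting position cannot decrease forever, so some $\beta_t$ is halting. Thus $k'\in\mc H$ and $\beta_t=\mathsf h1^{k'}\bl^j$. This occurrence starts at position $2$, so $k'=k$.
\end{proof}

\subsection{The Program}
Set $\rho=3\kappa$ and $N=\lambda^4$, where the integer $\lambda\ge\lambda_0$ is sufficiently large in terms of $\kappa$. In particular, $N>2\rho^2$. For a word $u$, let $\langle u\rangle=\sum_iu_iN^{-i}$. For a symmetric matrix $Z$, let $Z\{t\}=(1,t)Z(1,t)^\top$. Define the symmetric matrix $Q(a,b,c)$, linear in $(a,b,c)$, by
\[
Q(a,b,c)\{t\}=a(\rho^2-s^2)+2bs-c,\qquad s=t-2\rho .
\]
The initial matrix is $Z^{(k)}=N^{k+3}\langle\pi_k\rangle\,Q(1,0,0)$. The matrix $Q(1,0,0)$ is indefinite and its coefficient is at least $N$. Hence $Z^{(k)}\in\mc Z$ for all $k$ when $\lambda$ is large.

To \emph{write} a triple $(a,b,c)$ means to apply $Z\mapsto NZ+Q(a,b,c)$. Split $Q(a,b,c)$ into its diagonal part $Q_{\rm d}$ and its off-diagonal part $Q_{\rm o}$. A write is performed by $(A,H)=(\lambda I,Q_{\rm d}/\lambda^4)$ followed by $(A,H)=(\lambda I,Q_{\rm o}/\lambda^2)$. The vectors $(1,\pm1)$ are eigenvectors of $Q_{\rm o}$, and only finitely many triples will be used. Both steps are therefore instructions when $\lambda$ is large.

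\subsubsection{First stage}
The program guesses a word $u\in\pi_k\mc L$ one digit at a time, starting at position $k+4$. At position $i$ it writes $(u_i,(Fu)_i,(F^2u)_i)$. Its vertices record the state of a finite automaton for $\mc L$ and the memories of two copies of $F$, as in (F1). Since $\pi_k$ ends in $1\bl$ and $F\pi_k=0^{k+3}$, these memories after reading $\pi_k$ are the same for all $k\ge1$. Thus neither the graph nor its start vertex depends on $k$.

From an accepting state of the automaton, the program may write $(0,0,-2\rho^2)$ and enter the second stage. Let $n=|u|$ and $c_j=\langle F^ju\rangle$ for $j=0,1,2$. The matrix $Z_u$ reached at this point satisfies
\begin{equation}\label{eq:Zu}
Z_u\{t\}=N^{n+1}\big(c_0(\rho^2-s^2)+2c_1s-c_2\big)+2\rho^2 .
\end{equation}

\subsubsection{Second stage}
All remaining instructions have $H=0$. The program loops $m\ge0$ times with $A=\lambda\diag(N,1)$. It then applies $A=\lambda B_1$ and $A=\lambda B_2$ and arrives at the goal vertex, where it loops $m'\ge0$ times with $A=\lambda\diag(1,N)$. Here
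\[
B_1=\mat{5&-2\\-2&5},\qquad B_2=\mat{2&2\\2&5},\qquad B_1B_2=\mat{6&0\\6&21}.
\]
The eigenvalues of $B_1$ are $3$ and $7$, and those of $B_2$ are $1$ and $6$. Both matrices therefore have rational eigenvectors.

Let $v_\pm=(7,\,4\rho\pm2\rho)^\top$. Then
\[
\diag(N^m,1)\,B_1B_2\,\diag(1,N^{m'})\,v_\pm=42N^m\mat{1\\t_\pm},\qquad t_\pm:=N^{-m}+N^{m'-m}(2\rho\pm\rho).
\]
The final matrix $Z$ thus satisfies
\begin{equation}\label{eq:final}
v_\pm^\top(Z-I)v_\pm=\Gamma^2Z_u\{t_\pm\}-\|v_\pm\|^2,\qquad\Gamma:=42N^m\lambda^{m+m'+2}\ge\|v_\pm\| .
\end{equation}

\subsection{The Final Test}
We show that $Z_u\{t_\pm\}\ge2$ for both signs if $m=m'$ and $Fu=\sigma^mu$, and that $Z_u\{t_\pm\}<0$ for at least one sign otherwise. By \eqref{eq:final} and Lemma~\ref{lem:shift}, this proves Lemma~\ref{lem:prog}. We repeatedly use the bounds $\sum_{l>i}\kappa N^{-l}\le2\kappa N^{-i-1}$ and $N\ge8\kappa$.

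Suppose first that $m\ne m'$. If $m'>m$, then $t_+\ge3\rho N$. If $m'<m$, then $0<t_+\le(1+3\rho)/N\le1$. In both cases $s=t_+-2\rho$ satisfies $|s|\ge\rho+1$, so $s^2-\rho^2\ge|s|\ge2$. We also have $c_0\ge1/N$ and $c_2\ge0$, while (F2) gives $0\le c_1\le2\kappa/N^2$. Therefore
\[
c_0(\rho^2-s^2)+2c_1s-c_2\le-|s|\Big(\frac1N-\frac{4\kappa}{N^2}\Big)\le-\frac1N,
\]
and $Z_u\{t_+\}\le-N^n+2\rho^2<0$.

Now suppose that $m=m'$. Put $\tau=N^{-m}$, $\Delta_1=c_1-\tau c_0$ and $\Delta_2=c_2-\tau c_1$. Substituting $s=\tau\pm\rho$ into \eqref{eq:Zu} gives
\begin{equation}\label{eq:key}
Z_u\{t_\pm\}=N^{n+1}\big((\tau\pm2\rho)\Delta_1-\Delta_2\big)+2\rho^2 .
\end{equation}
Let $y=Fu$ and $y'=\sigma^mu$. Multiplication by $\tau$ shifts digits by $m$ places, and $\sigma^mFu=Fy'$ by (F2). Hence
\[
\Delta_1=\langle y\rangle-\langle y'\rangle-\epsilon_1,\qquad\Delta_2=\langle Fy\rangle-\langle Fy'\rangle-\epsilon_2,
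\]
where $\epsilon_1,\epsilon_2\in[0,2\kappa N^{-n-1}]$ collect the digits shifted beyond position $n$.

If $y=y'$, then \eqref{eq:key} gives
\[
Z_u\{t_\pm\}\ge2\rho^2-2\kappa(2\rho+2)=6\kappa^2-4\kappa\ge2 .
\]
If $y\ne y'$, let $i\le n$ be the first position where they differ. By (F1), the words $Fy$ and $Fy'$ agree before position $i$. Thus
\[
|\Delta_1|\ge N^{-i}-4\kappa N^{-i-1}\ge\tfrac12N^{-i},\qquad
|\Delta_2|\le\kappa N^{-i}+4\kappa N^{-i-1}\le\big(\kappa+\tfrac12\big)N^{-i}.
\]
For the sign opposite to that of $\Delta_1$, we obtain
\[
(\tau\pm2\rho)\Delta_1-\Delta_2\le-(2\rho-1)|\Delta_1|+|\Delta_2|\le-(2\kappa-1)N^{-i}\le-N^{-n}.
\]
For that sign, $Z_u\{t_\pm\}\le-N+2\rho^2<0$. \qed

\section{Proof of Lemma~\ref{lem:net}}\label{ap:net}
\subsection{Simulating the Planar Filter}
Call a station with sensor $e_3$ an \emph{altimeter}. A segment of length $\ell$ between two altimeters takes $[X]$ to $[T_\ell X]$.

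A \emph{notch} consists of two consecutive segments of length $\ell$, leading from an altimeter through a station with sensor $(-a^\top,1)^\top$ to another altimeter, where $a\in\mathbb R^2$. We claim that a notch acts as
\begin{equation}\label{eq:notch}
[X]\mapsto[T_\ell\,S_{2aa^\top/\ell}\,T_\ell X].
\end{equation}
Let $\boldsymbol\xi$ and $\boldsymbol\zeta$ be the horizontal and vertical errors on arrival at the middle station. Let $\boldsymbol\xi'$ and $\boldsymbol\zeta'$ be the noise added on the second segment. These four Gaussian variables are independent, with covariances $T_\ell X$, $\ell$, $\ell I$ and $\ell$. The two exact readings reveal $\boldsymbol\zeta-a^\top\boldsymbol\xi$ and $\boldsymbol\zeta+\boldsymbol\zeta'$. Equivalently, they reveal $a^\top\boldsymbol\xi-\boldsymbol\zeta$ and $a^\top\boldsymbol\xi+\boldsymbol\zeta'$. These are two readings of $a^\top\boldsymbol\xi$ with independent noise of variance $\ell$. The final horizontal error is $\boldsymbol\xi+\boldsymbol\xi'$, and the final vertical error is known. This proves \eqref{eq:notch}.

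Replace each arc of the program by its sequence \eqref{eq:word}. Each matrix $J$ in the sequence has the form $j\,yy^\top$, with $j>0$ and $y$ rational. For a small rational $\epsilon>0$, the notch with $a=\epsilon y$ and $\ell=2\epsilon^2/j$ performs $T_\ell S_JT_\ell$. We take every $\ell\le1/100$ and deduct the lengths of the notch segments from the adjacent travel steps. Each remaining travel step has a rational length $L>1/5$. We realize it by two segments of total length $L$ that meet at a new altimeter, called its \emph{apex}. The resulting path has length $19/4$, and it has the required action by Lemma~\ref{lem:filter}.

\subsection{Placing the Stations}
We first make a drawing in the horizontal plane through the origin, allowing real coordinates and crossings. Place the hubs and notches disjointly inside the open disc of radius $1/100$ about the origin. This is possible when the numbers $\epsilon$ are small enough. Orient each notch so that its first segment is parallel to $a$ and its second is orthogonal to $a$.

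A remaining travel step joins two distinct stations $p,p'$ in the disc. Its apex $o$ must lie on the ellipsoid
\begin{equation}\label{eq:ell}
\|o-p\|+\|o-p'\|=L .
\end{equation}
Since $L>1/5$, we can choose the apexes to be distinct points of the plane with first coordinate greater than $1/50$. In this drawing, every segment is orthogonal to the sensor vector of the station it leaves. Fix a rational $\delta\in(0,1)$ such that all stations are more than $10\delta$ apart. This separation, the bound (N3), and the bound on the first coordinates of the apexes survive all sufficiently small perturbations.

Next, perturb the hubs and notches within the plane to rational positions. The lengths $\ell$ can be preserved, because rational unit vectors are dense in the circle.

Finally, perturb the apexes one at a time in $\mathbb R^3$. For a rational unit vector $e$, the point
\[
o=p+\frac{L^2-\|p'-p\|^2}{2\big(L-e^\top(p'-p)\big)}\,e
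\]
is rational, satisfies \eqref{eq:ell}, and is at rational distance from both $p$ and $p'$. Such points are dense in the ellipsoid, so they can be chosen to avoid any finite set of planes. We avoid the horizontal plane. For each segment already fixed, we also avoid a plane containing that segment and $p$, and a plane containing that segment and $p'$. The two new segments then meet the horizontal plane and the earlier segments at most in $p$ and $p'$, and they meet each other only at $o$. By induction, hubs and notch stations lie on segments only as endpoints. This gives (N1).

At a hub, all incident directions have positive first coordinate. Every other station has exactly two incident segments, and they are not collinear. This gives (N2). \qed

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:bound}}\label{ap:main}
We use the environment of Section~\ref{sec:env}. Ideal covariances start from $[\Phi(Z^{(k)})]$ at $x_0$.

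\subsection{Proof of Part (ii)}
Let $k\in\mc H$, and take the walk in the network that corresponds to the run in Lemma~\ref{lem:prog}(i). Let the robot follow its segments and make $n$ readings at each station, including the first, always taking the lower bound in \eqref{eq:step}. By (E2) and induction along the finite walk, the covariance on leaving each station tends to $w\bar P$ as $n\to\infty$, where $\bar P$ is the ideal covariance there. By \eqref{eq:test}, the bounds \eqref{eq:target} hold strictly at the end for large $n$.

It remains to check collisions. At a hub we have $\bar P\preceq3I$. The next hub is reached after a distance $19/4$, and readings do not increase the covariance. Hence the ideal covariance is at most $8I$ throughout the motion. For large $n$, the actual covariance is at most $9wI$, and the closed confidence ellipsoid lies within distance $3\chi\sqrt w<r$ of its center. It therefore stays inside the current corridor and misses the gate boxes of all other segments.

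Consider the gate of the current segment $p\to p'$, and let $s$ be the distance traveled from $p$. The ellipsoid can meet the gate box only if $s\le\delta+r+3\sqrt3\,r\le2\delta$. The ideal covariance at $p$ satisfies $\bar Pc_p=0$. The component of $\nu$ orthogonal to $c_p$ has length $|e^\top c_p|/\|c_p\|$. By (N3),
\[
\nu^\top(\bar P+sI)\nu\le8\cdot\frac\delta{16}+2\delta<3\delta .
\]
For large $n$, the closed ellipsoid thus lies in the open slab $|\nu^\top(x-p)|<\eta$ and misses both obstacles \eqref{eq:gate}. The chain is strictly feasible.

\subsection{Proof of Part (iii)}
Take any feasible chain from $(x_0,P^{(k)})$. We show that $k\in\mc H$. Call a way point an \emph{anchor} if it lies in a sensing region. The first and last way points are anchors. Let $x_i\in\mc R_p$ and $x_j\in\mc R_{p'}$ be consecutive anchors. No reading occurs between them, so the covariance after traveling a distance $s$ from $x_i$ is $P_i+swI$.

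\subsubsection{The gates are one-way}
We claim that either $p'=p$ or $p\to p'$ is a segment of the network.

For a segment leaving a station $\tilde p$ in the direction $e$, define its \emph{cut} to be the set of points $x$ in its corridor with $e^\top(x-\tilde p)=\delta$. The cut lies within distance $\sqrt3\,r$ of $\tilde p+\delta e$. Suppose that the mean reaches a point $x$ of this cut between the two anchors, after traveling a distance $s$ from $x_i$. Since $\eta<r$, both points $x\pm\eta\nu$ lie in the gate box, and at least one of them lies in an obstacle \eqref{eq:gate}. The covariance is at least $swI$, so \eqref{eq:safe} gives $\chi^2sw\le\eta^2$. Hence $s\le4\delta$, and
\[
\|\tilde p-p\|\le\delta+\sqrt3\,r+4\delta+\tfrac{\sqrt3}2r<10\delta .
\]
By (N1), $\tilde p=p$. Between the two anchors, the mean therefore meets only cuts of segments that leave $p$.

Label each point of a corridor by the tail of its segment if it lies before the cut, and by the head if it lies after the cut. Corridors overlap only within distance $\delta/2$ of a common station, so the label is well defined. It is locally constant on $\Omega$ minus the cuts, and each sensing region is labeled by its own station. Near a point of a cut, only the labels of the two ends of that segment occur.

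The mean moves continuously in $\Omega$, starts with label $p$, and meets only cuts of segments leaving $p$. Every label it visits is therefore $p$ or the head of such a segment. This proves the claim.

\subsubsection{No chain improves on the ideal covariance}
By the claim, the stations of the successive anchors form a directed walk once consecutive repetitions are removed. We show by induction that $P_i\succeq w\bar P$ at each anchor, where $\bar P$ is the ideal covariance of the walk so far. This holds at $x_0$. For consecutive anchors as above, separated by a travel distance $s$, (E1) and monotonicity give
\[
P_j\succeq E_{c_{p'}}(P_i+swI)\succeq w\,E_{c_{p'}}(\bar P+sI).
\]
If $p'=p$, the right side is at least $wE_{c_p}(\bar P)=w\bar P$. Otherwise $s\ge\|p'-p\|$ by \eqref{eq:noshort}, and the right side is at least $w$ times the updated ideal covariance \eqref{eq:ideal}. This completes the induction.

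The walk leads from the start hub to the goal hub, so it traces a run of the program. If $Z$ is the result of this run, then $P_K\succeq w[\Phi(Z)]$. Now \eqref{eq:target} and \eqref{eq:test} give $v_\pm^\top(Z-I)v_\pm\ge0$ for both signs. By Lemma~\ref{lem:prog}(ii), $k\in\mc H$. \qed

\subsection{Proof of Corollary~\ref{cor:bound}}
Each segment of the walk just extracted accounts for at least one way point and at least $10\delta$ of travel. A feasible chain with at most $f(k)$ way points, or with cost at most $f(k)$, therefore yields a run that satisfies the inequalities of Lemma~\ref{lem:prog}(ii) and has at most $f(k)\max\{1,1/(10\delta)\}$ instructions.

Suppose such a chain existed for all but finitely many $k\in\mc H$. Checking all runs up to this length in rational arithmetic, with a finite table for the exceptions, would decide $\mc H$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{th:dim}}\label{ap:dim}
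For $d=3$, use the network as the roadmap. The chain built in the proof of Theorem~\ref{th:main}(ii) follows it and is strictly feasible, while part (iii) excludes all chains when $k\notin\mc H$.

Now let $d\le2$. We may assume that the closed confidence ellipsoid of $b_0$ misses the obstacles, since otherwise the answer is no. We may also delete loops from the roadmap. For a walk in the roadmap, define ideal covariances by starting from $P_0$, adding $\ell W$ along each arc of length $\ell$, and applying $E_C$ at every vertex with a sensor, including $x_0$. Call the walk \emph{safe} if the closed, possibly degenerate, ideal confidence ellipsoids miss the obstacles along all its arcs. Call it \emph{successful} if it also ends in $\mc X_{\rm goal}$ with the variance bounds holding strictly.

These conditions are preserved when covariances decrease, and they are open. By (E1), a strictly feasible chain gives a successful walk. By (E2), a successful walk gives a strictly feasible chain. It therefore suffices to decide whether a successful walk exists.

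Deleting a cycle that visits no sensor only decreases later covariances. We may thus restrict attention to walks made of \emph{legs} whose inner vertices are distinct and have no sensor. A leg starts at $x_0$ or at a sensor vertex, and it ends at a sensor vertex or at the end of the walk. Initial and final legs may be empty. There are finitely many legs. Walks that visit no sensor consist of one leg and can be checked directly.

At a sensor vertex $p$, the kernel of $C$ has dimension at most one, because $d\le2$. The ideal covariance there has the form $s\,n_pn_p^\top$ with $s\ge0$, where $n_p$ is a fixed rational vector spanning the kernel. If the kernel is trivial, we set $s=0$. A leg $e$ between sensor vertices $p$ and $p'$ is safe for $s$ in a downward closed set $D_e\subseteq[0,\infty)$, and it changes $s$ by a nondecreasing function $\phi_e$. Both $D_e$ and $\phi_e$ are first-order definable from the data.

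No successful walk visits a sensor if and only if there are upward closed sets $I_p\subseteq[0,\infty)$, one for each sensor vertex, such that:
\begin{itemize}
\item[(a)] $I_p$ contains the value produced by each safe initial leg ending at $p$;
\item[(b)] $\phi_e(I_p\cap D_e)\subseteq I_{p'}$ for each leg $e$ from $p$ to $p'$;
\item[(c)] no final leg from $p$ is successful when started from a value in $I_p$.
\end{itemize}
Indeed, (a) and (b) imply that $I_p$ contains every value reachable at $p$ by a safe walk, and (c) then excludes success. Conversely, if no such walk succeeds, the upward closures of the sets of reachable values satisfy (a)--(c) by monotonicity.

An upward closed subset of $[0,\infty)$ is empty or has the form $(a,\infty)$ or $[a,\infty)$. The existence of the sets $I_p$ is therefore a finite disjunction of first-order sentences over the reals, which is decidable \cite{Tar}. \qed

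\begin{thebibliography}{99}
\bibitem{PFT} A. R. Pedram, R. Funada, and T. Tanaka, ``Gaussian belief space path planning for minimum sensing navigation,'' \emph{IEEE Trans. Robot.}, 2023, arXiv:2109.13976.
\bibitem{Roy} N. Roy, W. Burgard, D. Fox, and S. Thrun, ``Coastal navigation: Mobile robot navigation with uncertainty in dynamic environments,'' in \emph{Proc. IEEE ICRA}, 1999.
\bibitem{Bou} P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol. 31, 1993.
\bibitem{ZPT} V. Zinage, A. R. Pedram, and T. Tanaka, ``Optimal sampling-based motion planning in Gaussian belief space for minimum sensing navigation,'' arXiv:2306.00264, 2023.
\bibitem{PT} A. R. Pedram and T. Tanaka, ``A smoothing algorithm for minimum sensing path plans in Gaussian belief space,'' arXiv:2303.07326, 2023.
\bibitem{PR} S. Prentice and N. Roy, ``The belief roadmap: Efficient planning in belief space by factoring the covariance,'' \emph{Int. J. Robot. Res.}, vol. 28, 2009.
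\bibitem{BR} A. Bry and N. Roy, ``Rapidly-exploring random belief trees for motion planning under uncertainty,'' in \emph{Proc. IEEE ICRA}, 2011.
\bibitem{Ata} N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, ``Information acquisition with sensing robots: Algorithms and error bounds,'' in \emph{Proc. IEEE ICRA}, 2014, arXiv:1309.5390.
\bibitem{CR} J. Canny and J. Reif, ``New lower bound techniques for robot motion planning problems,'' in \emph{Proc. IEEE FOCS}, 1987.
\bibitem{SA} L. Shimanuki and B. Axelrod, ``Hardness of motion planning with obstacle uncertainty in two dimensions,'' \emph{Int. J. Robot. Res.}, 2021.
\bibitem{Ye} L. Ye, N. Woodford, S. Roy, and S. Sundaram, ``On the complexity and approximability of optimal sensor selection and attack for Kalman filtering,'' arXiv:2003.11951, 2020.
\bibitem{MHC} O. Madani, S. Hanks, and A. Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artif. Intell.}, vol. 147, 2003.
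\bibitem{BC} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol. 36, 2003.
\bibitem{Pat} M. S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Stud. Appl. Math.}, vol. 49, 1970.
\bibitem{BP} P. Bell and I. Potapov, ``On undecidability bounds for matrix decision problems,'' \emph{Theoret. Comput. Sci.}, vol. 391, pp. 3--13, 2008.
\bibitem{RTY} J. H. Reif, J. D. Tygar, and A. Yoshida, ``Computability and complexity of ray tracing,'' \emph{Discrete Comput. Geom.}, vol. 11, 1994.
\bibitem{Tar} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed. Univ. of California Press, 1951.
\end{thebibliography}
\end{document}
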